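# The Cost of a Fixed Measurement Matrix in 1-Bit Compressive Sensing for Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the over-the-air federated learning scheme of Fan, Wang, Huo and Tian, $U$ workers apply one shared matrix to their $\kappa$-sparse gradients, and the server observes the sum of their $S$ signs. We study how accurately any decoder can recover the average gradient. We assume unit-norm gradients, equal weights and $C\log^3S\le\kappa\le S$, and state rates up to logarithmic factors. For every fixed matrix, the worst-case error is at least $\sqrt{\kappa/S}$ once $U\ge CS^2\log S$. For a fixed Gaussian matrix and every $U$, the optimal noiseless error is $\min\{\kappa\sqrt U/S,\sqrt{\kappa/S}\}$. Both lower bounds hold even if all workers share one known support. In contrast, for a Gaussian matrix drawn independently of the gradients, the optimal noiseless root-mean-square error is $\sqrt{\kappa\min\{\bar\kappa,S\}}/S$, where $\bar\kappa$ bounds the size of the union of the supports. Overlapping supports therefore help a freshly drawn Gaussian matrix, but not the worst-case guarantee of a fixed one. The lower bounds for fixed matrices give error floors that no server-side rule can remove when all workers transmit in every round.

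**Index Terms:** Federated learning, analog aggregation, 1-bit compressive sensing, lower bounds, uniform recovery.

## I. Introduction

Federated learning (FL) requires a parameter server (PS) to average the gradients of many workers. A wireless channel adds simultaneous transmissions, and random projections can shorten them [2]. Fan, Wang, Huo and Tian [1] combine these ideas with 1-bit compressive sensing (CS). Each worker sparsifies its gradient, applies a matrix shared in advance, and transmits only signs. Their convergence bound has an error floor that includes the aggregation error.

For one sparse unit vector, the reconstruction error is well understood. Every matrix incurs error $\Omega(\kappa/S)$ [3], [4]. One Gaussian matrix attains this rate, up to logarithms, for all sparse vectors simultaneously [3], [5]. Nearly tight lower bounds for one approximately sparse vector appear in [6].

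Several multiuser models have also been studied. In [7], nodes superpose nonlinear measurements of a single source, using independent matrices. In [8], signs are taken after aggregation. In [9], the goal is to identify each component of a mixture of sparse classifiers.

These works leave three questions about the scheme of [1]. First, does averaging many gradients cost more than recovering one, when they share a known support and the average has only $\kappa$ unknown entries? Second, can a better shared matrix remove such a cost? Third, [1] observes that supports often overlap, but chooses $S$ according to the worst-case sparsity $\kappa U$. When can overlap be exploited?

We answer these questions for unit-norm gradients, equal weights and $C\log^3S\le\kappa\le S$. Up to logarithms, our contributions are as follows.

- **Every fixed matrix.** If $U\ge CS^2\log S$, two gradient tuples on one prescribed support give exactly the same received signal, although their averages are $\sqrt{\kappa/S}$ apart.
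- **Every number of workers.** If the rows are incoherent, as Gaussian rows are, we construct such tuples at distance $\min\{\kappa\sqrt U/S,\sqrt{\kappa/S}\}$. A matching noiseless upper bound holds for Gaussian matrices.
- **Fresh matrices.** If a Gaussian matrix is independent of the gradients, the optimal noiseless root-mean-square error is $\sqrt{\kappa\min\{\bar\kappa,S\}}/S$. For a common support this is $\kappa/S$, whatever the value of $U$.

To our knowledge, the best earlier lower bound for a common support is the single-vector bound $\kappa/S$. Our first result rests on a lower bound for approximating a linear function by halfspaces. Related bounds for zonoids and shallow networks [10], [11] have dimension-dependent constants. We obtain the dependence on dimension from Alon's rank theorem [12].

Our second result is related to memorization by neural networks. We repeatedly reduce a residual, as in [13], and finish with a device of Baum [14]. The small-weight networks of [13] fit approximately and use real coefficients, whereas we need exact cancellation with unit coefficients. We also use localization near one direction, as in [6], and a Riesz-type product with the block splitting of [15].

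Section II describes the model, Section III states the error bounds, and Section IV derives the error floors. Section V concludes. The appendices prove the results of Section III.

## II. System Model

### A. FL Model

We consider the objective
$$F(w)=\frac1U\sum_{i=1}^UF_i(w)+\frac12\|w\|^2,\qquad w\in\mathbb R^D,$$
where the PS applies the weight decay. In each round, worker $i$ holds $g_i=\nabla F_i(w)$, and the PS needs $\bar g=U^{-1}\sum_ig_i$. All workers are scheduled and have equal weights. Unmarked norms are Euclidean.

### B. Analog Aggregation Transmission Model

Let $\Phi\in\mathbb R^{S\times D}$ have rows $\phi_j$, and write $G=(g_1,\dots,g_U)$. After channel inversion and rescaling, the PS receives
$$y(G)=\sum_{i=1}^U\operatorname{sign}(\Phi g_i)$$
plus independent channel noise. We set $\operatorname{sign}(0)=1$.

We analyze the noiseless signal, so the lower bounds hold at every noise level. The entries of $y(G)$ lie in $U+2\mathbb Z$. By rounding, the upper bounds therefore also tolerate noise of magnitude below one in each entry.

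## III. The Aggregation Error Analysis

### A. Basic Assumptions

Put $\ell=\log(DS)$ and $\Lambda=C_0\sqrt{\log S}$, where $C_0$ is a sufficiently large absolute constant. The positive absolute constants $c,C$ do not depend on $C_0$.

**Assumption 1 (normalized sparse gradients).** The tuple $G$ belongs to the class $\mathcal G$ of tuples of $\kappa$-sparse unit vectors whose supports have a union of size at most $\bar\kappa$. Here $\kappa\le\bar\kappa\le\min\{\kappa U,D\}$.

Some normalization is necessary, since signs do not record norms.

**Assumption 2 (parameter range).** $S\ge2$ and $\Lambda^6\le\kappa\le S$.

These two assumptions hold throughout. Only Theorem 2 assumes the next one. Let $p=\lfloor\kappa/\Lambda^3\rfloor$.

**Assumption 3 (incoherent rows).** After restriction to some $\kappa$ columns and scaling to unit length, the rows $\psi_j$ satisfy
$$|\langle\psi_j,\psi_k\rangle|\le\frac1{2\Lambda^2}\quad(j\ne k),\qquad \Big\|\sum_j\lambda_j\psi_j\Big\|\ge\frac23\|\lambda\|$$
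for every $\lambda$ with at most $2p+1$ nonzero entries.

For a fixed matrix, define
$$\Delta(\Phi)=\sup\{\|\bar g-\bar g'\|:\ G,G'\in\mathcal G,\ y(G)=y(G')\}.$$
Every decoder has worst-case error at least $\Delta(\Phi)/2$. A *consistent decoder* returns the average of any tuple in $\mathcal G$ that explains $y$, and has error at most $\Delta(\Phi)$.

For a fresh matrix with independent standard Gaussian entries, define
$$\mathcal E=\inf_{\hat g}\sup_{G\in\mathcal G}\Big(\mathbb E_\Phi\|\hat g(\Phi,y(G))-\bar g\|^2\Big)^{1/2}.$$
Both quantities will be described by
$$r(k)=\frac{\sqrt{\kappa\min\{k,S\}}}{S}.$$

### B. Lower Bounds for a Fixed Matrix

We begin with a form of the known single-vector bound [3], [4].

**Lemma 1.** For every $\Phi$ and $U$, $\Delta(\Phi)\ge\kappa/(4S)$.

The next lemma limits how well halfspaces can approximate a linear function.

**Lemma 2.** Let $\{\psi_j\}$ be at most $S$ pairwise nonparallel unit vectors in $\mathbb R^\kappa$. Let $\Omega$ be the set of unit vectors orthogonal to none of them. For every unit vector $v$ and all real $c_j$,
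$$\sup_{g\in\Omega}\Big|\langle v,g\rangle-\sum_jc_j\operatorname{sign}\langle\psi_j,g\rangle\Big|\ge4\Lambda^{-6}\sqrt{\frac\kappa S}-\frac1S.$$

**Theorem 1.** If $U\ge3\Lambda^2S^2$, then every matrix satisfies
$$\Delta(\Phi)\ge\Lambda^{-6}\sqrt{\kappa/S}.$$
This remains true if all gradients must lie on any prescribed set of $\kappa$ coordinates.

*Proof.* Appendix A proves Lemmas 1 and 2 and Theorem 1. ∎

For incoherent matrices we can treat every $U$, including the range $\kappa U\le S$ considered in [1].

**Theorem 2.** Under Assumption 3, for every $U\ge1$,
$$\Delta(\Phi)\ge\Lambda^{-17}r(\kappa U)=\Lambda^{-17}\min\Big\{\frac{\kappa\sqrt U}{S},\sqrt{\frac\kappa S}\Big\}.$$
This remains true if all gradients must lie on the $\kappa$ coordinates of Assumption 3.

*Proof.* See Appendix B. ∎

### C. Matching Bounds for Gaussian Matrices

**Theorem 3.** For a standard Gaussian matrix, with probability at least $1-1/S$,
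$$\Lambda^{-17}r(\kappa U)\le\Delta(\Phi)\le C\ell^3r(\kappa U).$$

**Theorem 4.** The error with a fresh Gaussian matrix satisfies
$$c\ell^{-2}r(\bar\kappa)\le\mathcal E\le C\ell^3r(\bar\kappa).$$

*Proof.* Appendix C proves both theorems. ∎

*Remark 1.* A fixed Gaussian matrix behaves in the worst case as if the supports were disjoint, even when they coincide. For $\bar\kappa=\kappa$, the ratio of the two rates is $\sqrt{\min\{U,S/\kappa\}}$. For one worker there is no polynomial gap. Theorem 3 also shows that Theorem 1 is tight up to logarithms.

*Remark 2.* The squared-error bound in [1, Lemma 1] is at least $16$ for every $S$. Under our assumptions, Theorem 3 identifies its best uniform replacement for Gaussian matrices, up to logarithms. Our decoders use exhaustive search and are not claimed to be efficient.

## IV. Limits on the Error Floor of Federated Learning

**Corollary 1.**

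1. Suppose one matrix $\Phi$ is used in all rounds, and let $0<\Delta'<\Delta(\Phi)$. There are two instances with linear local losses satisfying Assumption 1 such that, for every PS rule and every $T$, one of them has
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|^2\ge\frac{\Delta'^2}{4}.$$
2. Suppose $F$ is $L$-smooth, the channel is noiseless, and Assumption 1 holds at all iterates. Gradient descent with step $1/L$ and a consistent decoder satisfies
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(w_t)\|^2\le\frac{2L(F(w_0)-\inf F)}T+\Delta(\Phi)^2.$$
With a fresh Gaussian matrix in each round and the decoder of Theorem 4, this holds in expectation with last term $C\ell^6r(\bar\kappa)^2$.

*Proof.* Choose $G,G'$ with equal signals and $\|\bar g-\bar g'\|\ge\Delta'$. Set $F_i(w)=\langle g_i,w\rangle$ and $F_i'(w)=\langle g_i',w\rangle$. The iterates have the same law in both instances. At every point, $\nabla F-\nabla F'=\bar g-\bar g'$, so $\|\nabla F\|^2+\|\nabla F'\|^2\ge\Delta'^2/2$. This proves part 1.

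If $e_t$ is the aggregation error, smoothness gives, as in [1],
$$2L\big(F(w_{t+1})-F(w_t)\big)\le-\|\nabla F(w_t)\|^2+\|e_t\|^2.$$
Summing over $t$ proves part 2. ∎

*Remark 3.* For a common support, the worst-case floor of a fixed Gaussian matrix is thus $\min\{\kappa^2U/S^2,\kappa/S\}$, while redrawing the matrix gives at most $\kappa^2/S^2$, both up to logarithms. The hard losses depend on $\Phi$. The lower bound therefore concerns guarantees that hold for all losses once the matrix is chosen, such as those deduced from a restricted isometry property.

## V. Conclusion

For normalized, equally weighted gradients with $C\log^3S\le\kappa\le S$, we determined the aggregation error of fixed and fresh Gaussian matrices up to logarithms. Superposition makes uniform recovery polynomially harder even on a known support. Once $U\ge CS^2\log S$, no fixed shared matrix avoids this loss. We do not settle whether matrices with coherent rows can do better for smaller $U$.

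## Appendix A: Proof of Theorem 1

Restrict $\Phi$ to the prescribed coordinates. Discard zero rows, normalize the others, and keep one row from each parallel class. Call the resulting rows $\psi_j$, and write $s(g)=(\operatorname{sign}\langle\psi_j,g\rangle)_j$. Two tuples in $\Omega^U$ with equal sums of $s$ have equal signals $y$.

### A. Proof of Lemma 1

The hyperplanes cut the sphere into at most $2(eS/(\kappa-1))^{\kappa-1}$ open cells. A set of diameter $t\le1$ lies in a cap of normalized measure at most $t^{\kappa-1}/2$. Hence some cell has diameter at least $(\kappa-1)/(eS)\ge\kappa/(4S)$. Compare the tuples in which all workers hold one point of that cell. ∎

### B. Proof of Lemma 2

We use Alon's theorem [12, Theorem 1.1]. Suppose a real $n\times n$ matrix has diagonal entries of modulus at least $1/2$ and off-diagonal entries of modulus at most $\eta$, where $1/(2\sqrt n)\le\eta<1/4$. Then its rank is at least $c\log n/(\eta^2\log(1/\eta))$.

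Call the supremum $\delta$. We may assume $\delta\le1$. Crossing only hyperplane $j$ changes the sum by $\pm2c_j$ and changes $\langle v,g\rangle$ arbitrarily little. Hence $|c_j|\le1$.

**Step 1: Smoothing.** For $z\perp v$, let $X\sim N(\sqrt\kappa\,v+z,I_\kappa)$. Averaging over $g=X/\|X\|$ gives
$$\Big|R(z)-\sum_jc_jf_j(\langle\psi_j,z\rangle)\Big|\le\delta.\tag{1}$$
Here $R(z)=\mathbb E[\langle v,X\rangle/\|X\|]$ and $f_j(t)=\mathbb E\operatorname{sign}(\sqrt\kappa\langle\psi_j,v\rangle+t+Z)$, with $Z\sim N(0,1)$.

We have $1/\|X\|=\int_0^\infty(\pi\lambda)^{-1/2}e^{-\lambda\|X\|^2}d\lambda$ and
$$\mathbb E\big[\langle v,X\rangle e^{-\lambda\|X\|^2}\big]=\sqrt\kappa\,(1+2\lambda)^{-\kappa/2-1}\exp\Big(-\frac{\lambda(\kappa+\|z\|^2)}{1+2\lambda}\Big).$$
Substituting $s=\kappa\lambda/(1+2\lambda)$ gives
$$R(z)=\int_0^{\kappa/2}e^{-s\|z\|^2/\kappa}\nu(s)\,ds,\qquad \nu(s)=\frac{e^{-s}}{\sqrt{\pi s}}\Big(1-\frac{2s}\kappa\Big)^{(\kappa-1)/2}.$$
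The weight $\nu$ is nonnegative, and is at least $c$ on $[1,2]$.

**Step 2: An approximate identity matrix.** Let $d=\lfloor(\kappa-1)/2\rfloor$, and identify a subspace of $v^\perp$ with $\mathbb R^d\times\mathbb R^d$. For a uniform unit vector $x\in\mathbb R^d$ and $\|a\|\le1$, we have $\mathbb P(|\langle a,x\rangle|>t)\le2e^{-dt^2/2}$. Thus at least half of the sphere satisfies
$$|\langle\psi_j,(x,0)\rangle|,\ |\langle\psi_j,(0,x)\rangle|\le\Lambda/\sqrt\kappa\quad\text{for all }j.$$
Choose such vectors $x_1,\dots,x_n$ greedily, with $|\langle x_a,x_b\rangle|\le1/2$ for $a\ne b$. The same tail bound gives $n\ge e^{d/8}/4\ge S^2$.

Put $\omega=\lceil\log_2S\rceil$ and
$$z_{ab}(\theta)=\omega\sqrt\kappa\,(x_a\cos\theta-x_b,\ x_a\sin\theta).$$
Then $\frac1{2\pi}\int_{-\pi}^\pi R(z_{ab}(\theta))\cos(\omega\theta)\,d\theta=K(\langle x_a,x_b\rangle)$, where
$$K(t)=\int_0^{\kappa/2}\nu(s)\Big[\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2s\omega^2(1-t\cos\theta)}\cos(\omega\theta)\,d\theta\Big]ds.$$
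The integrals $\int_{-\pi}^{\pi}\cos^k\theta\cos(\omega\theta)\,d\theta$ are nonnegative and vanish for $k<\omega$. Expanding in powers of $t$ therefore gives
$$|K(t)|\le|t|^\omega K(1)\le K(1)/S\qquad(|t|\le1/2).$$

At $t=1$ the bracket is positive for $s>0$. Substitute $\theta=u/\omega$. By dominated convergence, $\omega$ times the bracket tends to $e^{-1/(4s)}/\sqrt{4\pi s}$ as $\omega\to\infty$. Integrating over $s\in[1,2]$ yields $K(1)\ge c/\omega$.

**Step 3: Rank.** Write $\langle\psi_j,z_{ab}(\theta)\rangle=A_{ja}(\theta)-B_{jb}$. Its modulus is at most $3\omega\Lambda$.

Let $q=\lceil(3e\omega\Lambda)^2\rceil$, and let $P_j$ be the Taylor polynomial of $f_j$ at zero of degree $q-1$. Differentiating the Gaussian density gives $|f_j^{(q)}|\le\mathbb E|\mathrm{He}_q(Z)|\le\sqrt{q!}$, where $\mathrm{He}_q$ is the Hermite polynomial. The Taylor error is therefore at most
$$(3\omega\Lambda)^q/\sqrt{q!}\le e^{-q/2}\le S^{-2}.$$
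Define
$$M_{ab}=\frac1{2\pi}\int_{-\pi}^\pi\sum_jc_jP_j\big(A_{ja}(\theta)-B_{jb}\big)\cos(\omega\theta)\,d\theta.$$
Every row of $M$ is a combination of the vectors $(B_{jb}^k)_b$ with $0\le k<q$. Hence $\operatorname{rank}M\le Sq$.

By (1) and Step 2, $M/K(1)$ is entrywise within $\eta=C\omega(\delta+1/S)\ge1/S$ of the identity. If $\eta\ge1/4$, then $\delta+1/S\ge c/\omega$, which suffices. Otherwise Alon's theorem gives $Sq\ge c\kappa/(\eta^2\log S)$. Therefore
$$\delta+\frac1S\ge\frac{c\sqrt{\kappa/S}}{\omega^2\Lambda\sqrt{\log S}}\ge4\Lambda^{-6}\sqrt{\kappa/S}.\qquad∎$$

### C. Construction of the Two Tuples

Put $\delta_0=\Lambda^{-6}\sqrt{\kappa/S}$. By Lemma 1 we may assume $\delta_0>\kappa/(4S)\ge1/S$. Fix a unit vector $v$.

The closed convex hull of $\{(s(g),\langle v,g\rangle):g\in\Omega\}$ contains $(0,3\delta_0)$. Otherwise separation, the symmetry $g\mapsto-g$ and Lemma 2 would give a vector $a$ and a scalar $\lambda$ with
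$$3\lambda\delta_0>\sup_{g\in\Omega}|\langle a,s(g)\rangle+\lambda\langle v,g\rangle|\ge3|\lambda|\delta_0.$$

Take a distribution on $\Omega$ under which the mean of $(s(g),\langle v,g\rangle)$ is sufficiently close to this point. Sample $N=\lfloor U/2\rfloor\ge\Lambda^2S^2$ vectors from it. By Hoeffding's inequality, some outcome satisfies
$$\Big\|\sum_{i\le N}s(g_i)\Big\|_\infty\le\Lambda\sqrt N\le\frac NS,\qquad\sum_{i\le N}\langle v,g_i\rangle\ge3N\delta_0-\frac NS\ge2N\delta_0.$$

Put $g_i$ in the first tuple and $-g_i$ in the second. A pair of nearby points separated only by hyperplane $j$ changes entry $j$ of the signal difference by either prescribed value $\pm2$. At most $N$ such pairs cancel the difference exactly, and their effect on the difference of averages can be made arbitrarily small. Fill the remaining positions identically in both tuples. Since $4N\delta_0/U>\delta_0$, the averages are at least $\delta_0$ apart. ∎

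## Appendix B: Proof of Theorem 2

We shift some workers in a direction $v$. We then cancel the change in the signal using workers orthogonal to $v$.

### A. Localization

Put $V=\min\{U,S/\kappa\}$, so that $r(\kappa U)=\kappa\sqrt V/S$. If $V\le\Lambda^{10}$, Lemma 1 suffices. Otherwise set
$$N=\lfloor V/\Lambda^2\rfloor\in[\Lambda^7,S],\qquad\varepsilon=\frac{pN}{2S\Lambda^8}\le1.$$

A random choice gives a unit vector $v$ with $|\langle\psi_j,v\rangle|\le\Lambda/(2\sqrt\kappa)$ for all $j$. Let $P$ be the projection onto $W=v^\perp$, and put
$$a_j=\frac{P\psi_j}{\|P\psi_j\|},\qquad u_j=\frac{\sqrt\kappa\langle\psi_j,v\rangle}{\|P\psi_j\|}.$$
We have $\langle\psi_j,v\rangle^2\le\Lambda^{-4}/4$ and $\sqrt{2p+1}\,\Lambda/(2\sqrt\kappa)\le\Lambda^{-1/2}$. Assumption 3 therefore gives
$$|u_j|\le\Lambda,\qquad|\langle a_j,a_k\rangle|\le\Lambda^{-2}\ \ (j\ne k),\qquad\Big\|\sum_j\lambda_ja_j\Big\|\ge\frac{\|\lambda\|}2\tag{2}$$
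for all $(2p+1)$-sparse $\lambda$.

For $x_*\in W$, put $b_j=\langle a_j,x_*\rangle$ and $J=\{j:|b_j|\le\Lambda\}$. If $\varepsilon x_*$ is standard Gaussian in $W$, then $\mathbb E|J|\le0.8S\Lambda\varepsilon$. We can thus fix $x_*$ with
$$\|x_*\|\le2\sqrt\kappa/\varepsilon,\qquad m:=|J|\le pN/\Lambda^7.\tag{3}$$

For $x\in W$, the bits $H_j(x)=\mathbf 1\{b_j+\langle a_j,x\rangle\ge0\}$ record the measurements of $x_*+x$. Let $\gamma$ be the standard normal density. Set $w_j=\gamma(b_j)$ for $j\in J$, and $w_j=0$ otherwise.

If $\zeta$ is standard Gaussian in $W$ and $0<\sigma\le1/\Lambda$, then $\tau_j=(b_j+\langle a_j,\zeta\rangle)/\sigma$ has density $\sigma\gamma(\sigma t-b_j)$. For $j\in J$,
$$\sigma w_je^{-|t|-t^2/2}\le\sigma\gamma(\sigma t-b_j)\le\sigma w_je^{|t|}.\tag{4}$$

### B. Biasing Many Measurements With One Vector

**Lemma 3.** Let $\tau,\beta\in\mathbb R^S$, with $\|\beta\|_\infty\le1/2$ and $\|\beta\|^2\le p/2$. There is a random vector $\xi'$ with a density on $W$ such that, for every $j$ and every measurable $f:\mathbb R\to[0,1]$,
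$$\Big|\mathbb Ef(\langle a_j,\xi'\rangle)-\int f(t)\gamma(t)\big[1+\beta_j\sin(\Lambda(t+\tau_j))\big]dt\Big|\le S^{-4}.$$

*Proof.* Greedily split the indices into at most $p$ blocks $I$ with $\|\beta_I\|\le1$. For each block, choose real numbers $\alpha_I$ and $(\alpha_j)_{j\in I}$ with
$$\alpha_I^2+\sum_{j\in I}\alpha_j^2=1,\qquad2\alpha_I\alpha_j=\beta_j.$$
One may take $\alpha_I=\cos t$, where $t\in[0,\pi/4]$ and $\sin2t=\|\beta_I\|$. Define
$$Q(\theta)=\prod_I\Big|\alpha_I+\sum_{j\in I}\alpha_je^{\mathrm i\theta_j}\Big|^2.$$
This polynomial is nonnegative and has mean one on the torus, so its Fourier coefficients have modulus at most one. Its frequencies $n\in\{-1,0,1\}^S$ have at most $2p$ nonzero entries. The coefficients at $\pm e_j$ equal $\beta_j/2$.

Let $\xi$ be standard Gaussian in $W$, and put $\theta_k=\Lambda(\langle a_k,\xi\rangle+\tau_k)-\pi/2$. In $\mathbb E[f(\langle a_j,\xi\rangle)Q(\theta)]$, the frequencies $0,\pm e_j$ contribute exactly the integral in the lemma.

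Any other frequency has $q\ge1$ nonzero entries outside position $j$. By (2), the component of $\sum_kn_ka_k$ orthogonal to $a_j$ has norm at least $\sqrt q/2$. By independence of orthogonal Gaussian components, this frequency contributes at most $e^{-\Lambda^2q/8}$ in modulus. These contributions total at most
$$\sum_{q\ge1}3(2S)^qe^{-\Lambda^2q/8}\le S^{-5}.$$
Taking $f=1$ shows that $|\mathbb EQ-1|\le2S^{-5}$. Let $\xi'$ have density $Q/\mathbb EQ$ relative to the law of $\xi$. ∎

### C. Halving the Residual

**Lemma 4.** Let $1\le B\le\sqrt N$, and let $z\in\mathbb R^S$ satisfy $|z_j|\le B\sqrt{w_j}$. There are $N$ pairs $x_i,x_i'\in W$ such that $e=\sum_i(H(x_i')-H(x_i))$ vanishes outside $J$ and
$$|z_j-e_j|\le\tfrac12B\sqrt{w_j}+2\Lambda^5\quad\text{for all }j.$$

*Proof.* Set $\sigma=B^2/(N\Lambda^3)$ and $A=\{j:B\sqrt{w_j}\ge\Lambda^5\}$. Draw $\zeta$ and define $\tau_j$ as in (4). Let $E_j=\{|\tau_j|\le1\}$. For $j\in A$, (4) gives $\mathbb P(E_j)\ge\sigma w_j/3$.

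Take distinct $j,k\in A$. On $E_j$ we have $|\langle a_j,\zeta\rangle|\le2\Lambda$. Conditional on this inner product, $\langle a_k,\zeta\rangle$ is Gaussian, with mean of modulus at most $2/\Lambda$ and variance in $[1/4,1]$. Within distance $\sigma$ of $-b_k$, its density is thus at most $2e^3w_k$. Hence $\mathbb P(E_k\mid E_j)\le C\sigma w_k$.

Define the event
$$E=\Big\{\sum_{k\in A}\frac{\mathbf 1_{E_k}}{w_k}\le B^2\Lambda^{-10}+\Lambda\sigma m\Big\}.$$
The term $k=j$ is at most $B^2\Lambda^{-10}$. Markov's inequality for the other terms gives $\mathbb P(E\mid E_j)\ge1/2$. Consequently $\pi_j:=\mathbb P(E\cap E_j)\ge\sigma w_j/6$.

Let $\Gamma(\tau)=\int_0^\infty\gamma(t-\tau)\sin(\Lambda t)\,dt$. Two integrations by parts and $\int|\gamma''|\le1$ give
$$\Gamma(\tau)\ge\frac{\gamma(\tau)}\Lambda-\frac1{\Lambda^2}\ge\frac1{5\Lambda}\qquad(|\tau|\le1).$$
Set $\beta_j=z_j/(N\pi_j\Gamma(\tau_j))$ if $j\in A$ and $E\cap E_j$ occurs. Set $\beta_j=0$ otherwise. The nonzero entries satisfy
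$$|\beta_j|\le\frac{30\Lambda^4}{B\sqrt{w_j}}\le\frac12.$$
By the definition of $E$ and by (3),
$$\|\beta\|^2\le900\Lambda^{-2}+900\Lambda^6m/N\le p/2.$$

Given $\zeta$, draw $\xi'$ from Lemma 3 and draw a standard Gaussian $\xi\in W$. Put $x=\zeta+\sigma\xi$ and $x'=\zeta+\sigma\xi'$. Up to an error $S^{-4}$, the mean of $H_j(x')-H_j(x)$ is
$$\mathbb E[\beta_j\Gamma(\tau_j)]=\frac{z_j}N\mathbf 1\{j\in A\}.$$
This difference is nonzero only if $|\langle a_j,\xi\rangle|\ge|\tau_j|$ or $|\langle a_j,\xi'\rangle|\ge|\tau_j|$. By Lemma 3, that has probability at most $3\mathbb Ee^{-\tau_j^2/2}+S^{-4}$. For $j\in J$, (4) bounds this by $C\sigma w_j+S^{-4}$. For $j\notin J$ it is at most $2S^{-4}$, because $|\tau_j|\ge\Lambda/2$ unless $|\langle a_j,\zeta\rangle|\ge\Lambda/2$.

Take $N$ independent copies of the pair. With probability at least $1-2S^{-2}$, the sum $e$ vanishes outside $J$. For $j\in J$, we have $\operatorname{Var}e_j\le CB^2w_j/\Lambda^3+1$. By Bernstein's inequality, with probability at least $1/2$,
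$$|e_j-\mathbb Ee_j|\le\Lambda\sqrt{\operatorname{Var}e_j}+\Lambda^2\le\tfrac12B\sqrt{w_j}+2\Lambda^2\quad\text{for all }j\in J.$$
Finally, $|z_j-\mathbb Ee_j|\le\Lambda^5+1$, whether or not $j\in A$. ∎

### D. Construction of the Two Tuples

All vectors below are normalized at the end, which does not change their signs. They can all be taken off the measurement hyperplanes, so none is zero.

**Step 1: Shift.** Put $\eta=1/(\Lambda^2\sqrt N)$. Draw $N$ independent standard Gaussian vectors $\zeta_i\in W$. Place $x_*+\zeta_i+\eta\sqrt\kappa\,v$ in the first tuple and $x_*+\zeta_i$ in the second. Let $z\in\mathbb Z^S$ be half the difference of the two signals.

Row $j$ separates pair $i$ only if $|b_j+\langle a_j,\zeta_i\rangle|\le\eta|u_j|\le\eta\Lambda$. By (4), this has probability at most $6\eta\Lambda w_j$ for $j\in J$. For other $j$ the probability is at most $S^{-4}$. By Chernoff's bound, there is an outcome in which all $\|\zeta_i\|\le2\sqrt\kappa$, the vector $z$ vanishes outside $J$, and
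$$|z_j|\le\sqrt N\sqrt{w_j}+2\Lambda^5.$$

**Step 2: Reduce.** Suppose $|z_j|\le B\sqrt{w_j}+t$ for all $j$. Clip each entry to $[-B\sqrt{w_j},B\sqrt{w_j}]$ and apply Lemma 4 to the clipped vector. Add the vectors $x_*+x_i$ to the first tuple and $x_*+x_i'$ to the second. The new residual $z-e$ obeys the same bound with $B/2$ and $t+2\Lambda^5$.

Starting from $B=\sqrt N$, we reach $B<1$ within $\Lambda^2/4$ stages. The residual is then an integer vector supported on $J$, with entries of modulus at most $\Lambda^7$.

**Step 3: Cancel.** Let $I\subseteq J$ have $|I|\le p$, and prescribe signs $(s_j)_{j\in I}$. By (2), any $p+1$ of the $a_j$ are linearly independent. Hence there is $x\in W$ such that $b_j+\langle a_j,x\rangle=0$ exactly when $j\in I$. There is also $u\in W$ with $\langle a_j,u\rangle=s_j$ on $I$. For small $t>0$, the vector $H(x+tu)-H(x-tu)$ equals $s$ on $I$ and vanishes elsewhere.

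One pair can thus move any $p$ residual entries one unit toward zero. By (3), at most $\Lambda^7\lceil m/p\rceil\le2N$ pairs cancel the residual exactly.

**Step 4: Count.** We have used at most $(3+\Lambda^2/4)N\le\Lambda^2N\le U$ pairs. Repeat the construction as often as it fits, which is at least $U/(2\Lambda^2N)$ times. Fill the remaining positions identically in both tuples. The signals are equal.

Only the shifted vectors have a component along $v$. Each has norm at most $5\sqrt\kappa/\varepsilon$, so its component after normalization is at least $\eta\varepsilon/5$. Hence
$$\langle v,\bar g-\bar g'\rangle\ge\frac{\eta\varepsilon}{10\Lambda^2}=\frac{p\sqrt N}{20S\Lambda^{12}}\ge\frac{\kappa\sqrt V}{80S\Lambda^{16}}\ge\Lambda^{-17}r(\kappa U).\qquad∎$$

## Appendix C: Proofs of Theorems 3 and 4

Put $f_G(\phi)=U^{-1}\sum_i\operatorname{sign}\langle\phi,g_i\rangle$. For a standard Gaussian $\phi$ and $h=f_G-f_{G'}$, the usual identity [18] gives
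$$\bar g-\bar g'=\sqrt{\pi/2}\;\mathbb E[h(\phi)\phi].\tag{5}$$

**Lemma 5.** Draw $n\in[S/3,S]$ Gaussian rows. With probability at least $1-2S^{-2}$, every such $h$ that vanishes on these rows satisfies
$$\mathbb Eh^2\le C\kappa\ell^4/S,\qquad\mathbb P(h\ne0)\le C\kappa U\ell/S.$$

*Proof.* By Sauer's lemma, $\kappa$-sparse halfspaces produce at most $D^\kappa(2n+1)^\kappa\le e^{C\kappa\ell}$ patterns on $2n$ points. By Massart's finite-class bound and convexity, the functions $h$ have worst-case Rademacher complexity $\mathcal R_n\le C\sqrt{\kappa\ell/n}$.

Apply [16, Theorem 1] with squared loss, zero labels and $|h|\le2$. It states that, with probability $1-\delta$, all functions vanishing on the sample satisfy
$$\mathbb Eh^2\le C\big(\mathcal R_n^2\log^3n+\log(1/\delta)/n\big).$$
Taking $\delta=S^{-2}$ gives the first bound.

The sets $\{h\ne0\}$ have at most $\Pi=e^{C\kappa U\ell}$ traces on $2n$ points. By the net theorem [17], for $tn\ge8$ the probability that one of them has measure above $t$ and misses the sample is at most $2\Pi\,2^{-tn/2}$. This gives the second bound. ∎

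### A. Proof of Theorem 3

We first verify Assumption 3 on any fixed $\kappa$ columns. Each coherence bound fails with probability at most $2e^{-\kappa/(8\Lambda^4)}\le2e^{-\Lambda^2/8}$. A restricted row has norm at most $1.1\sqrt\kappa$, and any given $2p+1$ rows have least singular value at least $0.8\sqrt\kappa$, each except with probability $e^{-c\kappa}$. Since $(2p+1)\log S\le\kappa/\Lambda$, a union bound proves Assumption 3 with probability at least $1-S^{-2}$. Theorem 2 now gives the lower bound.

Suppose $y(G)=y(G')$, and let $v$ be a unit vector. By (5), Cauchy–Schwarz, and truncation of $\langle v,\phi\rangle$ at $C\sqrt\ell$,
$$\langle v,\bar g-\bar g'\rangle^2\le C\,\mathbb Eh^2\cdot\mathbb E\big[\langle v,\phi\rangle^2\mathbf 1_{h\ne0}\big]\le C\,\mathbb Eh^2\cdot\min\{1,\ \ell\,\mathbb P(h\ne0)+S^{-2}\}.$$
By Lemma 5, this is at most $C\ell^6r(\kappa U)^2$. ∎

### B. Proof of Theorem 4

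**Upper bound.** Choose $G'\in\mathcal G$ consistent with the first $\lfloor S/2\rfloor$ measurements, and put $h=f_G-f_{G'}$. Condition on these rows and on the event of Lemma 5. If $\bar\kappa>S$, output $\bar g'$. By (5), its error is at most $C\ell^2\sqrt{\kappa/S}$.

Otherwise use $f_{G'}$ as a control variate. The PS knows $h(\phi_j)$ on the remaining rows, which are independent of $h$. Let $q$ be the average of $\sqrt{\pi/2}\,h(\phi_j)\phi_j$ over these rows. Its mean is $\bar g-\bar g'$.

Truncate the Gaussian factors $\phi_{jk}$ at $C\sqrt\ell$. This alters the sample with probability at most $S^{-2}$ and changes each coordinate mean by at most $S^{-2}$. Each coordinate of a truncated term is bounded by $C\sqrt\ell$ and has variance at most $C\kappa\ell^5/S$. Bernstein's inequality gives, except with probability $CS^{-2}$,
$$\|q-(\bar g-\bar g')\|_\infty\le C\ell^3\sqrt\kappa/S.$$

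Let $\hat q$ be a $2\bar\kappa$-sparse vector closest to $q$ in $\|\cdot\|_\infty$. Since $\bar g-\bar g'$ is also $2\bar\kappa$-sparse,
$$\|\bar g'+\hat q-\bar g\|\le C\ell^3\sqrt{\kappa\bar\kappa}/S.$$
Output the projection of $\bar g'+\hat q$ onto the unit ball. In both cases, the exceptional events add at most $CS^{-2}$ to the mean squared error.

**Lower bound.** Put $M=\lfloor\min\{\bar\kappa,S\}/\kappa\rfloor\in[1,U]$ and $k=\kappa-1$. Let $\varepsilon=c_1Mk/(S\ell^2)$ for a small absolute constant $c_1$.

Take $M$ disjoint blocks of $k$ coordinates, avoiding coordinate 1. Let $x_a$ be supported on block $a$, with independent uniform entries $\pm\varepsilon/\sqrt k$. For each $a$, give $\sqrt{1-\varepsilon^2}\,e_1+x_a$ to $\lfloor U/M\rfloor$ workers. Give $e_1$ to the rest. This tuple belongs to $\mathcal G$.

Given $\Phi$, the entry $y_j$ takes at most $M+1$ values. It equals $U\operatorname{sign}(\phi_{j1})$ unless
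$$\sqrt{1-\varepsilon^2}\,|\phi_{j1}|\le\max_a|\langle\phi_j,x_a\rangle|,$$
an event of probability at most $\pi_0=C\varepsilon\sqrt\ell\le1/2$. By Fano's inequality, the entropy of $y$ given $\Phi$ is at most $S\pi_0\log(eM/\pi_0)$. For small $c_1$, this is at most $Mk/10$ nats.

The observations therefore carry at most $Mk/10$ nats about the $Mk$ independent signs. The binary entropy of $1/4$ is less than $\log2-1/10$. By Fano's inequality and concavity, every decoder gets at least a quarter of the signs wrong in expectation.

Each corresponding entry of $\bar g$ has modulus at least $\varepsilon/(2M\sqrt k)$. Thus $\mathcal E^2\ge\varepsilon^2/(16M)\ge c\ell^{-4}r(\bar\kappa)^2$. ∎

## References

[1] X. Fan, Y. Wang, Y. Huo, and Z. Tian, "1-bit compressive sensing for efficient federated learning over the air," arXiv:2103.16055, 2021.

[2] M. M. Amiri and D. Gündüz, "Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air," *IEEE Trans. Signal Process.*, 2020.

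[3] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

[4] J. Acharya, A. Bhattacharyya, and P. Kamath, "Improved bounds for universal one-bit compressive sensing," arXiv:1705.00763, 2017.

[5] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," *Proc. FOCS*, 2022.

[6] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750, 2026.

[7] M. Genzel and P. Jung, "Recovering structured data from superimposed non-linear measurements," arXiv:1708.07451, 2017.

[8] H. Hellström, J. Jeong, A. Özgür, V. Fodor, and C. Fischione, "Majority vote compressed sensing," arXiv:2510.18008, 2025.

[9] V. Gandikota, A. Mazumdar, and S. Pal, "Recovery of sparse linear classifiers from mixture of responses," arXiv:2010.12087, 2020.

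[10] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, 1989.

[11] J. W. Siegel and J. Xu, "Sharp lower bounds on the approximation rate of shallow neural networks," arXiv:2106.14997, 2021.

[12] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, 2009.

[13] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer, "Network size and weights size for memorization with two-layers neural networks," arXiv:2006.02855, 2020.

[14] E. B. Baum, "On the capabilities of multilayer perceptrons," *J. Complexity*, 1988.

[15] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, 1990.

[16] N. Srebro, K. Sridharan, and A. Tewari, "Optimistic rates for learning with a smooth loss," arXiv:1009.3896, 2010.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

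[18] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, 2013.
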